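# Short Proofs of the Relaxation Comparisons for Base-2 Representations of Discrete Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main result of Adams and Henry (2012), which compares three ways of modeling a function of one discrete variable with logarithmically many binary variables. The result says that the continuous relaxation of their base-2 model is at least as tight as that of the first model of Li and Lu (2009), and equivalent to that of the second. The first assertion is obtained from convexity. The second is obtained from one translation of variables, after which the constraints say that certain nonnegative numbers sum to zero. Both are proved in their original generality, without the auxiliary matrix on which the original arguments rest. As a supplement, we show that the base-2 relaxation remains at least as tight as both competitors for products of nonnegative functions, under the bounds suggested by Adams and Henry, and that this can fail when the factors change sign.

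*Key words:* integer programming; linearization; logarithmic formulations; relaxation strength.

## 1. Introduction

Let $x$ range over a set $S=\{\theta_1,\ldots,\theta_n\}$ of $n\ge 2$ numbers, and let $f$ be a real function on $S$. The pair $(x,y)$ with $y=f(x)$ is commonly modeled by

$$x=\sum_{j=1}^n\theta_j\lambda_j,\qquad y=\sum_{j=1}^n f(\theta_j)\lambda_j, \tag{1}$$

where $\boldsymbol\lambda$ must be one of the unit vectors $\boldsymbol e_1,\ldots,\boldsymbol e_n$. Imposing this directly takes $n$ binary variables, although $p=\lceil\log_2 n\rceil$ suffice to tell the alternatives apart. (Below, the indices $i$ and $j$ run from $1$ to $n$, and $k$ runs from $1$ to $p$.)

Li and Lu (2009) gave two models with $p$ binary variables. Adams and Henry (2012) gave a third, closely related to a formulation of Vielma and Nemhauser (2011). Their main result, contained in their Theorems 1–3, is that for every $S$ and $f$:

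1. their relaxation is at least as tight as that of the first Li–Lu model, even when the big-$M$ constants of that model are strengthened;
2. their relaxation is equivalent to that of the second Li–Lu model, whose additional variables can all be eliminated.

The original proofs, which are the only earlier ones we know, pass through a symmetric matrix $B$ of order $p+1$. They use its symmetry, a row of its inverse, and its invertibility. We prove the two assertions as Theorems 1 and 2, each in a few lines from the definitions and with no appeal to any earlier result.

Some of the ideas are familiar. Theorem 1 applies the standard principle that a convex hull formulation is at least as tight as any other valid one; see Jeroslow and Lowe (1984) and Vielma (2015). Taking the hull jointly with the binary codes is the embedding viewpoint of Vielma (2018) and Huchette and Vielma (2018). The proof of Theorem 2 draws on the same constraints that Adams and Henry show to be tight. What we add is a translation that turns each pair of them into a bound on an absolute value, so that tightness and equivalence follow together. Related work includes Vielma et al. (2010), who show that models of the Li–Lu type are weak for piecewise linear functions, and Li et al. (2017) and He and Tawarmalani (2024), who develop other formulations for products and compositions of discrete functions.

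Sections 2 and 3 recall the base-2 models. The proof of the main result is in Subsections 4.1 and 4.2, and needs only the definitions of Section 2. Subsection 4.3 treats products. We use the Li–Lu models in the form given by Adams and Henry, and keep their names for the sets.

## 2. The Base-2 Representation of a Discrete Function

Let $\boldsymbol v_j=(v_{j1},\ldots,v_{jp})\in\{0,1\}^p$ list the binary digits of $j-1$, so that $\sum_k2^{k-1}v_{jk}=j-1$. Write $\Delta=\{\boldsymbol\lambda\in\mathbb R^n:\boldsymbol\lambda\ge\mathbf 0,\ \sum_j\lambda_j=1\}$. The relaxation of Adams and Henry consists of (1) and

$$\bar\Lambda'=\Big\{(\boldsymbol u,\boldsymbol\lambda)\in\mathbb R^p\times\Delta:\ \boldsymbol u=\sum_j\lambda_j\boldsymbol v_j\Big\}. \tag{2}$$

Here and below, a bar over a set marks a continuous relaxation. The model itself is recovered by requiring $\boldsymbol u$ to be binary. Its correctness is their starting observation.

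**Observation.** *If $(\boldsymbol u,\boldsymbol\lambda)\in\bar\Lambda'$ and $\boldsymbol u$ is binary, then $(\boldsymbol u,\boldsymbol\lambda)=(\boldsymbol v_i,\boldsymbol e_i)$ for some $i$.*

Indeed, an average of zeros and ones is an integer only if all terms of positive weight agree. Hence $\boldsymbol v_j=\boldsymbol u$ whenever $\lambda_j>0$, and the $\boldsymbol v_j$ are distinct.

## 3. The Base-2 Representation of a Product

Adams and Henry build a product one factor at a time. To model $\eta=\zeta f(x)$ for a variable $\zeta\in[a,b]$, they append to (1) and (2) the system

$$\boldsymbol\gamma\ge\mathbf 0,\qquad \sum_j\gamma_j=\zeta-a,\qquad \eta=\sum_jf(\theta_j)\gamma_j+ay, \tag{3a}$$

$$\sum_j\gamma_j\boldsymbol v_j\le(b-a)\boldsymbol u,\qquad \sum_j\gamma_j(\mathbf 1-\boldsymbol v_j)\le(b-a)(\mathbf 1-\boldsymbol u). \tag{3b}$$

We have substituted out their vector $\boldsymbol w=\sum_j\gamma_j\boldsymbol v_j$. Of the four families of inequalities that they place on it, two become (3b). The other two, $\mathbf 0\le\boldsymbol w\le(\zeta-a)\mathbf 1$, follow from (3a).

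To check correctness, take $(\boldsymbol u,\boldsymbol\lambda)=(\boldsymbol v_i,\boldsymbol e_i)$. For $j\ne i$, a digit at which $\boldsymbol v_j$ differs from $\boldsymbol v_i$ gives a row of (3b) that contains $\gamma_j$ and has right side zero. Thus $\boldsymbol\gamma=(\zeta-a)\boldsymbol e_i$. This vector is feasible for every $\zeta\in[a,b]$, and it gives $\eta=\zeta f(\theta_i)$.

For a product $f_1(x_1)\cdots f_m(x_m)$, each factor receives its own copy of (1) and (2). System (3) is then applied for $\ell=2,\ldots,m$, with $f=f_\ell$ and with $\zeta$ the variable representing the product of the first $\ell-1$ factors.

## 4. Comparisons with the Models of Li and Lu

Both competing models use the affine functions

$$A_i(\boldsymbol u)=\sum_{k:\,v_{ik}=0}u_k+\sum_{k:\,v_{ik}=1}(1-u_k)=\sum_k\big(v_{ik}+(1-2v_{ik})u_k\big). \tag{4}$$

For binary $\boldsymbol u$, this is the usual expression for the Hamming distance to $\boldsymbol v_i$; see, for example, Fravel and Hildebrand (2026). In particular, $A_i(\boldsymbol v_i)=0$ and $A_i(\boldsymbol v_j)\ge1$ for $j\neq i$. We denote the least and greatest values of $f$ on $S$ by $f^-$ and $f^+$.

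### 4.1. The First Model

Fix any constants $\underline M_i\ge f(\theta_i)-f^-$ and $\overline M_i\ge f^+-f(\theta_i)$. Li and Lu set all of them to $f^+-f^-$, while the strengthened version of Adams and Henry takes them at these lower limits. The relaxation $\bar P$ is the polyhedron of all $(\boldsymbol u,y)\in[0,1]^p\times\mathbb R$ such that

$$\sum_k2^{k-1}u_k\le n-1, \tag{5a}$$

$$f(\theta_i)-\underline M_iA_i(\boldsymbol u)\le y\le f(\theta_i)+\overline M_iA_i(\boldsymbol u)\quad\text{for all } i. \tag{5b}$$

**THEOREM 1** (Adams and Henry 2012, Theorem 1). *If $(\boldsymbol u,\boldsymbol\lambda)\in\bar\Lambda'$ and $y=\sum_jf(\theta_j)\lambda_j$, then $(\boldsymbol u,y)\in\bar P$.*

*Proof of Theorem 1.* Each point $(\boldsymbol v_j,f(\theta_j))$ lies in $\bar P$. Indeed, (5a) reads $j-1\le n-1$, and the interval in (5b) is $\{f(\theta_j)\}$ when $i=j$ and contains $[f^-,f^+]$ when $i\ne j$. Since $\bar P$ is convex, it contains $\sum_j\lambda_j(\boldsymbol v_j,f(\theta_j))=(\boldsymbol u,y)$. $\square$

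The same proof applies to any smaller constants for which the $n$ points $(\boldsymbol v_j,f(\theta_j))$ stay feasible. Taking $f$ to be the identity covers the constraints that model $x$. As Adams and Henry note, the containment can be strict.

**EXAMPLE 1.** Let $n=4$, $\theta_j=j-1$, and $f(x)=x$. Then (1) and (2) force $y=u_1+2u_2$, which equals $\frac32$ at $\boldsymbol u=(\frac12,\frac12)$. At that point every $A_i(\boldsymbol u)$ equals $1$, so $\bar P$ admits every $y\in[0,3]$.

### 4.2. The Second Model

The second model takes $\boldsymbol\lambda\in\Delta$, defines $x$ and $y$ by (1), and imposes $\sum_j\lambda_jA_j(\boldsymbol u)=0$. By (4), this equation is $g_0(\boldsymbol\lambda)+\sum_kg_k(\boldsymbol\lambda)u_k=0$, where

$$g_0(\boldsymbol\lambda)=\sum_k\sum_jv_{jk}\lambda_j,\qquad g_k(\boldsymbol\lambda)=\sum_j(1-2v_{jk})\lambda_j. \tag{6}$$

Each product $g_k(\boldsymbol\lambda)u_k$ is replaced by a variable $\delta_k$, following Glover (1975). The resulting relaxation $\bar Q'$ consists of all $(\boldsymbol u,\boldsymbol\lambda,\boldsymbol\delta)\in[0,1]^p\times\Delta\times\mathbb R^p$ such that

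$$g_0(\boldsymbol\lambda)+\sum_k\delta_k=0, \tag{7a}$$

$$g_k(\boldsymbol\lambda)-(1-u_k)\le\delta_k\le g_k(\boldsymbol\lambda)+(1-u_k)\quad\text{for all }k, \tag{7b}$$

$$-u_k\le\delta_k\le u_k\quad\text{for all }k. \tag{7c}$$

Adams and Henry pass from $\bar Q'$ to $\bar\Lambda'$ through an intermediate set $\overline{RQ}'$, made up of all $(\boldsymbol u,\boldsymbol\lambda)\in[0,1]^p\times\Delta$ with

$$g_0(\boldsymbol\lambda)=\sum_ku_k,\qquad g_k(\boldsymbol\lambda)=1-2u_k\quad\text{for all }k. \tag{8}$$

We do not need this set for the equivalence. It appears in the second sentence of the next theorem so that their statements are recovered exactly.

**THEOREM 2** (Adams and Henry 2012, Theorems 2 and 3). *We have*

$$\bar Q'=\{(\boldsymbol u,\boldsymbol\lambda,-\boldsymbol u):(\boldsymbol u,\boldsymbol\lambda)\in\bar\Lambda'\}.$$

*Moreover, the left inequalities of (7b) and (7c) are tight throughout $\bar Q'$, and $\overline{RQ}'=\bar\Lambda'$.*

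*Proof of Theorem 2.* Fix $\boldsymbol\lambda\in\Delta$ and put $\boldsymbol z=\sum_j\lambda_j\boldsymbol v_j\in[0,1]^p$, so that membership in $\bar\Lambda'$ means $\boldsymbol u=\boldsymbol z$. By (6), $g_0(\boldsymbol\lambda)=\sum_kz_k$ and $g_k(\boldsymbol\lambda)=1-2z_k$. After adding $z_k$ throughout (7b) and (7c), system (7) reads

$$\sum_k(\delta_k+z_k)=0,\qquad |u_k-z_k|\le\delta_k+z_k\le\min\{2-u_k-z_k,\ u_k+z_k\}\quad\text{for all }k. \tag{9}$$

Nonnegative numbers with sum zero all vanish, so (9) forces $\boldsymbol\delta=-\boldsymbol z$ and $\boldsymbol u=\boldsymbol z$. Conversely, these values satisfy (9), with the left inequalities tight, because $\boldsymbol z\in[0,1]^p$. Finally, (8) reads $\sum_kz_k=\sum_ku_k$ and $1-2z_k=1-2u_k$ for all $k$, which again means $\boldsymbol u=\boldsymbol z$. $\square$

Thus $\bar Q'$ is the image of the simplex $\Delta$ under the injective linear map $\boldsymbol\lambda\mapsto(\boldsymbol z,\boldsymbol\lambda,-\boldsymbol z)$. Its extreme points are therefore the integral points $(\boldsymbol v_j,\boldsymbol e_j,-\boldsymbol v_j)$, which recovers the conclusion of Adams and Henry that the model is locally ideal.

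System (9) also explains why the equivalence holds. Its inequalities are the standard linearization of "$\delta_k+z_k$ is the exclusive or of $u_k$ and $z_k$," and its equation sets all of these quantities to zero. The second model is an indirect way of writing $\|\boldsymbol u-\boldsymbol z\|_1=0$.

### 4.3. Products of Functions

The proof of the main result is complete, and this subsection is a supplement. Both Li–Lu models represent the multiplication $\eta=\zeta f(x)$ by

$$|\eta-\zeta f(\theta_i)|\le MA_i(\boldsymbol u)\quad\text{for all }i. \tag{10}$$

Adams and Henry suggest taking $M$ to be the difference between upper and lower bounds on the product. For nonnegative factors, they bound each partial product by the products of the factors' minima and maxima, which gives $M=bf^+-af^-$. In discussing experiments with positive factors, they remark that their product relaxation is the strongest of the three, but they state no theorem on this. The following estimate confirms the remark for nonnegative factors.

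**PROPOSITION 1.** *If $0\le a\le b$, then every solution of (1)–(3), with $\boldsymbol u$ not necessarily binary, satisfies*

$$-b\big(f(\theta_i)-f^-\big)A_i(\boldsymbol u)\le\eta-\zeta f(\theta_i)\le b\big(f^+-f(\theta_i)\big)A_i(\boldsymbol u)\quad\text{for all }i.$$

*Proof of Proposition 1.* Put $\boldsymbol\mu=\boldsymbol\gamma+a\boldsymbol\lambda\ge\mathbf 0$. By (2) and (3b),

$$\sum_j\mu_j\boldsymbol v_j\le b\boldsymbol u,\qquad\sum_j\mu_j(\mathbf 1-\boldsymbol v_j)\le b(\mathbf 1-\boldsymbol u).$$

Add the rows of the first system that have $v_{ik}=0$ and the rows of the second that have $v_{ik}=1$. This yields

$$\sum_{j\ne i}\mu_j\le\sum_j\mu_jA_i(\boldsymbol v_j)\le bA_i(\boldsymbol u).$$

By (1) and (3a), $\zeta=\sum_j\mu_j$ and $\eta=\sum_jf(\theta_j)\mu_j$, so

$$\eta-\zeta f(\theta_i)=\sum_{j\ne i}\big(f(\theta_j)-f(\theta_i)\big)\mu_j.$$

Each coefficient lies between $f^--f(\theta_i)\le0$ and $f^+-f(\theta_i)\ge0$, and the claim follows. $\square$

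When all factors are nonnegative and the bounds are chosen as above, $b(f^+-f^-)\le bf^+-af^-=M$. Hence (10) holds at every multiplication. Since Theorems 1 and 2 handle the individual factors, the base-2 relaxation of the whole product is at least as tight as either Li–Lu relaxation. The sign assumption cannot simply be dropped.

**EXAMPLE 2.** Let $\zeta$ represent a first factor with values $\pm1$, so that $[a,b]=[-1,1]$. Let $n=4$, and let $f$ take the values $-1,1,1,-1$ at $\theta_1,\ldots,\theta_4$. The product lies in $[-1,1]$, so $M=2$. The point

$$\zeta=1,\quad\boldsymbol u=(\tfrac12,\tfrac12),\quad\boldsymbol\lambda=(\tfrac12,0,0,\tfrac12),\quad\boldsymbol\gamma=(0,1,1,0)$$

satisfies (1)–(3) with $y=-1$ and $\eta=3$. On the other hand, $\sum_if(\theta_i)=0$ and $\sum_iA_i(\boldsymbol u)=4$ for every $\boldsymbol u$. Averaging the four upper bounds in (10) therefore gives $\eta\le2$ throughout both Li–Lu relaxations.

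## 5. Conclusions

For a function of one discrete variable, both comparisons of Adams and Henry follow directly from the definitions. The first Li–Lu relaxation is convex and contains the $n$ points that generate the base-2 relaxation. The second, once translated, states the defining equation of the base-2 relaxation. Table 1 lists the steps that these two arguments replace.

**Table 1.** Steps in the original and present proofs.

| Result of Adams and Henry | Original proof | Present proof |
|---|---|---|
| Theorem 1 | Write $A_j$ as a bilinear form in $B$, derive a surrogate inequality from the symmetry of $B$, then aggregate and estimate once for each side of (5b) | Check $n$ points and use convexity |
| Theorem 2 | Find a row of $B^{-1}$, derive an identity among the $g_k$, and aggregate to an inequality known to be tight | Add $z_k$ to obtain (9) |
| Theorem 3 and the equivalence | Reduce $\bar Q'$ to $\overline{RQ}'$, show that one equation is dependent, and use the invertibility of $B$ | The same substitution already gives $\boldsymbol u=\boldsymbol z$ |

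For products of nonnegative functions with the suggested bounds, the base-2 relaxation is still at least as tight as both alternatives. For factors of mixed sign, Example 2 shows that adding (10) can strictly tighten it.
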